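# Output-Sensitive Spin Complexity of Exact Neural Network Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many binary variables, or spins, an exact mixed-integer formulation of a neural network needs. Standard polynomial-size formulations spend spins neuron by neuron. For a piecewise-linear network with $K$ linear regions in the input polytope, the information-theoretic minimum is only $\lceil\log_2K\rceil$, but the classical formulation attaining it lists every region. We show that this minimum can nearly be reached in polynomial size. Every network with $L$ hidden layers and at most $q$ breakpoints per layer has an exact polynomial-size formulation with $O(L\log K\log\log q)$ spins. The bound holds in every input dimension, for arbitrary real weights, and without general-position assumptions. The main tool is a short code for downward-closed set families, decoded with polynomially many membership tests. We also prove that the factor $L\log\log q$ is necessary for decoders that access the instance through feasibility queries. Under a strong direct-product hardness assumption, it is necessary for every polynomial-time construction. For step-envelope models of nonlinear activations, the depth factor disappears.

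## 1 Introduction

Small input perturbations can change the prediction of a neural network (Szegedy et al., 2013), and ruling this out exactly is NP-hard (Katz et al., 2017). Mixed-integer linear programming (MILP) verifiers give one binary variable to each unstable ReLU neuron (Tjeng et al., 2019). Later work strengthens these models (Anderson et al., 2020) or removes some last-layer variables (Xu et al., 2026). The number of binary variables remains linear in the number of unstable neurons.

This number matters especially on Ising hardware, where each binary variable of a Benders master problem occupies a spin (Franco et al., 2022). Li et al. (2026) make two contributions in this setting. Their Log-PW model encodes a $\kappa$-piece activation with $\lceil\log_2\kappa\rceil$ spins, the minimum for one neuron. They also bound the number of Benders iterations in terms of the number of *reachable* activation patterns. Together these suggest a question:

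> Can the number of spins itself be output-sensitive, that is, close to the logarithm of the number of reachable regions, while the formulation keeps polynomial size?

Numbering the regions does not answer this. There may be superpolynomially many, so a small linear system must recover a region from its code without storing or counting the regions. We make three contributions.

- **Near-Optimal Spin Count on Every Instance.** We construct an exact polynomial-size formulation with $O(L\log K\log\log q)$ spins (Theorem 1). At constant depth, this is within $O(\log\log q)$ of the best formulation of any size. For example, a constant-depth ReLU network of width $q$ with polynomially many reachable regions needs only $O(\log q\log\log q)$ spins, even if every neuron is unstable.
- **Budget Selection and Step Envelopes.** The value of $K$ need not be known. A few feasibility tests on the formulations themselves find a sufficient budget with high probability (Corollary 1). For the Step-Env model of Li et al., the bound is independent of depth (Corollary 2).
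- **Matching Lower Bounds.** Decoders making polynomially many feasibility queries need $\Omega(L\log K\log\log q)$ bits. A reduction extends this conditionally to all polynomial-time constructions (Theorem 2).

Table 1 compares the encodings. Appendix A reviews related work and the origins of our tools. All logarithms are binary.

| Formulation | Spins | Size |
|---|---|---|
| Log-PW (Li et al., 2026) | $\lceil\log\kappa\rceil$ per unstable neuron | polynomial |
| One code per region (Vielma et al., 2010) | $\lceil\log K\rceil$ | $K\cdot$ polynomial |
| Theorem 1 | $O(L\log K\log\log q)$ | polynomial |

**Table 1:** Exact formulations of a network with $K$ reachable regions.

## 2 Exact Formulations for Piecewise Networks

**Definition 1 (Network and Input Set).** Let $\mathcal X\subset\mathbb R^{n_0}$ be a full-dimensional polytope given by inequalities. For $x\in\mathcal X$, put $a^0=x$ and
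$$z^l=W^la^{l-1}+b^l,\qquad a^l_j=\sigma^l_j(z^l_j),\qquad l=1,\dots,L.$$
The logits are affine in $a^L$. Each activation has finitely many affine pieces and uses the left piece at a breakpoint. The *switching functions* of layer $l$ are the functions $z^l_j-v$, where $v$ is a breakpoint of $\sigma^l_j$.

Let $q$ be the largest number of switching functions in a layer, or $4$ if that number is smaller. For ReLU networks, $q$ is the width. Let $S$ be the sum of $n_0$, the number of inequalities of $\mathcal X$, and the total number of activation pieces.

**Definition 2 (Contexts and Regions).** A *prefix* $p$ of depth $l$ gives a sign in $\{-,0,+\}$ to every switching function of layers $1,\dots,l$. Let $R_p$ be the set of points of $\operatorname{int}\mathcal X$ having these signs. If $R_p$ has an interior point, $p$ is a *context*. Its *children* are the contexts of depth $l+1$ that extend it. Contexts of depth $L$ are *regions*, and $K$ is their number.

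For a context $p$, the set $R_p$ is open and convex, and the next layer's switching functions are affine on it. The sign $0$ occurs only for functions that vanish identically on $R_p$. The closures of the regions cover $\mathcal X$, and $K\le2^S$.

Write $y(x)=(x,z^1,a^1,\dots,z^L,a^L)$ for the trajectory of $x$. For a region $p$, let $\Gamma_p$ be the closure of $y(R_p)$, and put $\Gamma=\bigcup_p\Gamma_p$. For continuous activations, $\Gamma=y(\mathcal X)$.

**Definition 3 (Exact Formulation).** A *formulation with $b$ spins* is a linear system in $y$, auxiliary continuous variables, and $g\in\{0,1\}^b$. It is *exact* if its solutions project onto $\Gamma$. Its *size* is the number of variables plus constraints.

For continuous activations, this is the notion of exactness that Li et al. prove for Log-PW. Minimizing the class margins over an exact formulation is then a sound and complete robustness test.

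**Proposition 1 (Network-Level Minimum).** *Suppose the activations are continuous and change slope at every breakpoint. Then every exact formulation, of any size, has at least $\lceil\log K\rceil$ spins.*

This is a standard convexity argument (compare Lubin et al., 2022). It is given in Appendix B.1.

## 3 Output-Sensitive Spin Encoding

The spins will be the input of a decoding algorithm that is simulated by continuous variables. We first describe the simulation. We then identify the children of a context with a downward-closed family, and finally compress that family.

### 3.1 Feasibility Queries inside a Linear System

A *sign query* consists of a prefix of depth $l-1$ and signs for some switching functions of layer $l$. It asks whether some point of $\operatorname{int}\mathcal X$ has all these signs. A *query decoder* is a deterministic algorithm that receives the architecture and a string $g\in\{0,1\}^b$, makes sign queries, and outputs a region $p(g)$.

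**Lemma 1 (Linear Simulation).** *A query decoder with running time $t$ yields a formulation with $b$ spins and size $\operatorname{poly}(S,t)$, in which the feasible trajectories for each $g$ are exactly $\Gamma_{p(g)}$. For rational data, it can be constructed in time polynomial in $t$ and the input length.*

*Proof Sketch.* Boolean gates need no new spins. A query asks whether the inequalities $c_i^\top u\le d_i$ selected by a $0/1$ vector $e$ are consistent. For large $M$, the system
$$
\begin{gathered}
0\le\theta\le1,\qquad c_i^\top u\le d_i\theta+M(1-e_i),\qquad 0\le\lambda_i\le Me_i,\\
\sum_i\lambda_ic_i=0,\qquad \sum_i\lambda_id_i=\theta-1
\end{gathered}
\tag{1}
$$
forces the continuous variable $\theta$ to equal the answer, by Farkas' lemma. See Appendix B.2. ∎

### 3.2 Cells as a Downward-Closed Family

Let $R$ be a nonempty, relatively open convex set, and let $h_1,\dots,h_k$ be affine functions. For $A\subseteq[k]$ and $0\le j\le k$, put
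$$R_j(A)=\{x\in R:\ h_a(x)=0\text{ for all }a\in A\text{ with }a>j\}.$$
Call $A$ *admissible* if $R_0(A)\ne\varnothing$ and, for every $j\in[k]$, the function $h_j$ is not identically zero on $R_j(A)$.

For admissible $A$, define $\phi(A)=(s_1,\dots,s_k)$ from left to right. Put $s_j=-$ if $j\notin A$ and some point of $R_j(A)$ has signs $(s_1,\dots,s_{j-1},-)$ on $h_1,\dots,h_j$. Otherwise put $s_j=+$.

**Lemma 2 (Admissible Sets).** *The admissible sets form a downward-closed family. The map $\phi$ is a bijection from this family to the sign vectors in $\{-,+\}^k$ realized in $R$.*

This is the no-broken-circuit correspondence for hyperplane arrangements, stated relative to $R$ (see Zaslavsky, 1975; Jewell and Orlik, 2002). Appendix B.3 gives a direct proof. Testing admissibility takes at most $2k+1$ sign queries, and computing $\phi$ takes at most $k$.

A downward-closed family with at most $K$ members contains no set larger than $\log K$. Listing the elements of an admissible set therefore costs $O(\log K\log q)$ bits per layer. The next step reduces $\log q$ to $\log\log q$.

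### 3.3 Sweep Compression

Fix a nonempty downward-closed family $\mathcal F\subseteq2^{[q]}$ and an integer $m\ge1$. Put $T=\lceil\log\log q\rceil$.

**Words and Lists.** A *word* $u$ has $m$ positions, each blank or holding a letter from $[q]$. Its letters must increase strictly from left to right and form a member $\operatorname{set}(u)$ of $\mathcal F$. Erasing a letter leaves a word.

The list $\Lambda_i(u)$ consists of the letters that can replace the content of position $i$ so that the result is a word. It can be computed with $q$ membership tests, and it does not depend on the content of position $i$.

**Sweeps.** A *sweep* consists of a direction, one action per position (*keep*, *erase* or *write*), and an integer $0\le r<2^{3m}$. It takes $5m+1$ bits, with the unused action code read as *keep*.

The sweep visits the positions in the given direction. A write with current list $\Lambda\neq\varnothing$ inserts the letter of rank $r\bmod|\Lambda|$, counting from zero, and replaces $r$ by $\lfloor r/|\Lambda|\rfloor$. A write with an empty list does nothing.

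**Lemma 3 (Sweep Compression).** *Start from the blank word, apply $2T+1$ sweeps, and output the set of the final word. As the sweeps vary, either every member of $\mathcal F$ is output, or more than $2^m$ members are output.*

*Proof Sketch.* Suppose $|\mathcal F|\le2^m$, and work backwards from a target word with at most $a$ letters. Erase each letter whose list has size at most $2^{2m/a}$. Replace every other letter by one from its list.

Different replacement sequences give different members of $\mathcal F$. For some sequence, the long lists therefore have product at most $2^m$. This leaves at most $a/2$ letters. The change is undone by one sweep in the opposite direction, because that sweep sees the same lists. After $T$ rounds the word is blank. Appendix B.4 gives the full proof. ∎

### 3.4 Main Spin Bound

**Theorem 1 (Output-Sensitive Spin Bound).** *For every instance and every integer $m\ge1$, there is a formulation $\mathcal M_m$ of size $\operatorname{poly}(S,m)$ with*
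$$b=L\,(5m+1)\,\big(2\lceil\log\log q\rceil+1\big)$$
*spins and the following properties.*

1. *For each spin assignment $g$, the feasible trajectories are exactly $\Gamma_{p(g)}$ for a region $p(g)$.*
2. *Either every region occurs as some $p(g)$, so that $\mathcal M_m$ is exact, or more than $2^m$ regions occur.*

*In particular, for $K\ge2$, taking $m=\lceil\log K\rceil$ gives an exact formulation of size $\operatorname{poly}(S)$ with $O(L\log K\log\log q)$ spins. For rational data, $\mathcal M_m$ can be constructed in time polynomial in $m$ and the input length.*

*Proof Sketch.* Decode one layer at a time using Lemmas 2 and 3, then apply Lemma 1. See Appendix B.5. ∎

**Remark 1 (No Infeasible Candidates).** Every spin assignment is feasible. A Benders decomposition over these spins therefore needs no feasibility cuts.

A budget that is too small could omit an adversarial region. The second alternative in Theorem 1 makes this failure detectable.

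**Corollary 1 (Budget Selection).** *Let $0<\zeta<1/2$. With probability at least $1-\zeta$, a randomized procedure finds $m\le\lceil\log K\rceil+4$ such that $\mathcal M_m$ is exact. In that event, it makes $O(m\log(S/\zeta))$ MILP feasibility tests, each of size $\operatorname{poly}(S)$ and with no more spins than $\mathcal M_m$.*

**Corollary 2 (Depth-Free Bound for Step Activations).** *If all activations are piecewise constant, Theorem 1 holds with the factor $L$ removed, and $K$ is the number of contexts of depth one.*

The Step-Env model of Li et al. propagates a lower and an upper step function for each neuron, so it is a network of this kind. Every point of its set $\Gamma$ is a feasible Step-Env trajectory, and every input occurs in $\Gamma$. Their soundness and error bounds hold for all feasible trajectories, so they carry over to the compressed formulation.

## 4 Lower Bounds on Spin Complexity

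We next show that the overhead in Theorem 1 is inherent to the method. For an integer $J\ge2$, put
$$N=4^J,\qquad m=8^J,$$
and let $1\le L\le m$. A *puzzle* is a Boolean circuit of size at most $2^N$ with $m$ inputs and exactly one satisfying assignment, its *solution*.

### 4.1 Embedding Independent Searches

**Lemma 4 (Hard Instances).** *From $LJ$ puzzles, one can construct in time $2^{O(N)}$ a rational polytope and a rational ReLU network with $L$ hidden layers. The architecture depends only on $L$ and $J$, and the following hold.*

1. *$S=2^{O(N)}$, $\log\log q=2J+O(1)$, and $2^{m/2}\le K\le2^{4m}$.*
2. *An explicit affine function $\rho_L$ of the trajectory has minimum below $1$ on $\Gamma$. Every trajectory with $\rho_L<1$ reveals all $LJ$ solutions. So does the sign vector of one distinguished region.*
3. *Every sign query can be answered with at most one test per puzzle of the form "is this string the solution?"*

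*Proof Sketch.* In each layer, neurons represent tuples of polynomial secret shares (Shamir, 1979) of $J$ solutions. The reconstruction thresholds double from one solution to the next, while the share lengths halve. The layer thus holds $J$ searches of $m$ bits each, yet has only $2^{O(m)}$ cells. A layer activates only after the previous one has been solved. See Appendix C. ∎

### 4.2 Tightness of the Spin Bound

On these instances, $L\log K\log\log q=\Theta(LJm)$.

**Theorem 2 (Necessity of the Depth and Width Factors).**

1. *Suppose a query decoder makes at most $Q$ queries and, on every instance of Lemma 4, outputs each region for some code. Then*
$$b\ge LJ\big(m-\log(Q+1)\big).$$
*For $Q=\operatorname{poly}(S)$, this is $\Omega(L\log K\log\log q)$.*
2. *Suppose a polynomial-time algorithm, given an instance and an upper bound on $K$, outputs an exact rational formulation. If it uses at most $b$ spins on the instances of Lemma 4, given the bound $2^{4m}$, then a randomized algorithm running in time $2^{O(m^{2/3})}$ solves all $LJ$ puzzles simultaneously with probability at least $2^{-b}$.*

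**Remark 2 (The Conditional Bound).** Independent guessing solves the puzzles with probability $2^{-LJm}$. Assume that, for some $c>0$, no algorithm with the running time above achieves probability $2^{-cLJm}$ on all inputs. Part 2 then forces $b>cLJm$ for every polynomial-time construction. This assumption is strong and unproved. It is a worst-case relative of the one-way product functions of Holmgren and Lombardi (2018). Part 1 needs no assumption.

**Remark 3 (A Barrier to Unconditional Bounds).** For rational instances, counting the regions that begin with given signs is in $\#\mathrm P$. If $\#\mathrm P\subseteq\mathrm{FP/poly}$, small circuits can therefore recover a region from its lexicographic rank. Then $\lceil\log K\rceil$ spins suffice in size polynomial in the input length. Any unconditional improvement of Proposition 1 for such formulations would separate these classes.

### 4.3 Discussion

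As in the hybrid scheme of Li et al., we count the binary variables of the MILP. We do not count slack spins for Benders cuts or precision bits for a monolithic quadratic model. Our formulations are large and contain large constants. They improve on neuron-wise encodings when $L\log K\log\log q$ is small compared with the number of unstable neurons. We report no experiments and claim no speedup.

The upper bound covers every polytope, including $\ell_\infty$ balls. The lower bounds use general polytopes, and we do not know whether boxes permit a smaller overhead.

## 5 Conclusion

The number of spins needed for exact verification is governed by the reachable regions of the whole network. At constant depth, a polynomial-size formulation comes within $O(\log\log q)$ of the information-theoretic minimum on every instance. The overhead $L\log\log q$ is optimal for query decoders and conditionally optimal for all efficient constructions.

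## Appendix A. Related Work

### A.1 Binary Variables in Network Formulations

Logarithmic formulations of explicitly listed disjunctions are classical (Vielma et al., 2010). Li et al. (2026) apply them to individual neurons. Xu et al. (2026) use the signs of objective coefficients to remove last-layer binaries, while retaining one per unstable intermediate neuron. Plate et al. (2026) reduce the number of regions by modifying the network, which introduces approximation error. Theorem 1 instead preserves the entire trajectory set and does not list its pieces. Cevallos et al. (2018) prove lower bounds on integer variables in compact formulations of combinatorial polytopes. We know of no earlier polynomial-size network formulation whose spin count is nearly logarithmic in the actual number of regions.

### A.2 Circuit Simulation and Set Compression

Simulating Boolean circuits by linear constraints goes back to Valiant (1982). Oliveira and Pudlák (2019) study linear programs as circuit gates. Lemma 1 combines these ideas with Farkas' lemma.

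For general sparse sets with an efficient membership test, Goldberg and Sipser (1991) save logarithmically many bits. The closest result to Lemma 3 that we know is the container lemma of Koana et al. (2026) for downward-closed families. Their algorithm enumerates all members up to a given size, whereas our decoder uses only $\operatorname{poly}(q,m)$ membership tests. Reading choices from an integer and later reversing them resembles bits-back coding (Frey and Hinton, 1997). Corollary 1 uses hashing-based counting in the manner of Stockmeyer (1983).

## Appendix B. Proofs for the Spin Encoding

### B.1 Proof of Proposition 1

Choose $x_p\in R_p$ for each region $p$. Suppose that $y(x_p)$ and $y(x_{p'})$, with $p\ne p'$, are feasible with the same spins. By convexity, the segment between them lies in $\Gamma$.

In the first layer where $p$ and $p'$ differ, take a switching function $z^l_j-v$ on which they differ. It is affine and not identically zero on their common parent. Its signs on the two open regions are therefore nonzero and opposite. Along the segment, $(z^l_j,a^l_j)$ moves on a straight line, stays on the graph of $\sigma^l_j$, and crosses $v$. This contradicts the change of slope at $v$. Hence $2^b\ge K$. ∎

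### B.2 Proof of Lemma 1

**A Common List of Inequalities.** Consider the following conditions on a trajectory vector, writing each equation as two inequalities:

- the strict and weak inequalities of $\mathcal X$;
- the equations $z^l=W^la^{l-1}+b^l$;
- the affine equation of each piece of each activation;
- the conditions $h<0$, $h\le0$, $h\ge0$ and $h>0$ for each switching function $h$.

There are $O(S)$ conditions. A sign query asks whether a sublist is consistent, and a polynomial-size Boolean circuit computes that sublist from the query. The piece used by a neuron is determined by the number of plus signs among its switching functions.

Replace each strict inequality $c^\top u<d$ by $c^\top u\le d-\delta$. Since there are finitely many sublists, a sufficiently small $\delta>0$ preserves the consistency of each.

**Correctness of the Gate.** Fix a $0/1$ vector $e$ in (1). If $\theta>0$, then $u/\theta$ satisfies all selected inequalities. If $\theta<1$, then $\lambda$ is a Farkas certificate that they are inconsistent. So every solution has $\theta=1$ in the consistent case and $\theta=0$ in the inconsistent case.

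In the consistent case, take $\theta=1$, $\lambda=0$, and a solution $u$ of the sublist. In the inconsistent case, take $\theta=0$, $u=0$, and a Farkas certificate scaled so that $\sum_i\lambda_id_i=-1$. These choices satisfy (1) for large $M$. One value of $M$ works for all of the finitely many vectors $e$.

**Assembly.** Unroll the decoder into a circuit of size $\operatorname{poly}(S,t)$ with NOT, AND and query gates. Represent its internal wires by continuous variables. Use $w=1-w'$ for NOT, and use
$$0\le w,\quad w\le w',\quad w\le w'',\quad w\ge w'+w''-1$$
for AND. Use a fresh copy of (1) for each query. By induction along the circuit, the system is feasible for every $g$ and forces each wire to its correct value.

For a region $p$, the set $y(R_p)$ is the nonempty solution set of a sublist. Its closure $\Gamma_p$ is obtained by replacing the original strict inequalities by their weak versions. Compute the selector $e$ of this weak sublist from the output wires, and impose $c_i^\top y\le d_i+M(1-e_i)$ for all weak inequalities. Since $\Gamma$ is bounded, the unselected rows are redundant for large $M$. The feasible trajectories are then exactly $\Gamma_{p(g)}$.

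For rational data, feasible linear systems have solutions of polynomial encoding length (Schrijver, 1986, Chapter 10). Apply this to the sublists, with a common slack for strict rows, and to their Farkas systems. Together with interval bounds on $\Gamma$, it gives explicit values of $1/\delta$ and $M$ with polynomially many bits. ∎

### B.3 Proof of Lemma 2

If $A'\subseteq A$, then $R_j(A')\supseteq R_j(A)$ for every $j$. This proves downward closure.

We prove bijectivity by induction on $k$, for all choices of $R$. The case $k=0$ is immediate. If $h_k$ vanishes identically on $R$, both families are empty. Assume it does not. Call the nonempty sets on which $h_1,\dots,h_{k-1}$ have prescribed nonzero signs *old cells*.

The admissible sets omitting $k$ are exactly the admissible sets for $(R;h_1,\dots,h_{k-1})$. By induction, they correspond to the old cells. The map $\phi$ appends $-$ when $h_k$ is negative somewhere on the old cell. Otherwise it appends $+$, which is realized because $h_k$ cannot vanish on a nonempty relatively open subset of $R$. We thus obtain, once each, all realized vectors except the vectors $(s,+)$ whose old cell takes both signs of $h_k$.

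An old cell takes both signs exactly when it meets $R'=R\cap\{h_k=0\}$. One direction follows from convexity and the other from relative openness.

If $R'$ is empty, no vectors remain and no admissible set contains $k$. Otherwise, the admissible sets containing $k$ are the sets $B\cup\{k\}$ with $B$ admissible for $(R';h_1,\dots,h_{k-1})$. For these sets, $\phi(B\cup\{k\})=(\phi_{R'}(B),+)$. The induction hypothesis for $R'$ shows that they give each remaining vector once. ∎

### B.4 Proof of Lemma 3

We use two facts about mixed-radix expansion. If the writes of a sweep meet lists whose sizes have product $\pi$, the chosen ranks determine $r$ modulo $\pi$. Conversely, any prescribed sequence of valid choices is produced by some $r$ smaller than the corresponding product.

**One Round.** Let $1\le t\le T$ and $D_t=2^{2^t}$. Let $u$ be a word with at most $m2^{1-t}$ letters. For each $r\in\{0,1,\dots,2^m\}$, perform the following run.

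Visit the nonblank positions of $u$ from left to right. If the current list has size at most $D_t$, erase. Otherwise write, using and updating $r$ as in a sweep.

Once its actions are recorded, each run is a sweep. Let $u_r$ be the result and $\pi_r$ the product of the list sizes at its writes.

> **Claim.** Either the $2^m+1$ sets $\operatorname{set}(u_r)$ are distinct, or some $u_r$ has at most $m2^{-t}$ letters and can be turned back into $u$ by one sweep.

The letters of $u_r$ are exactly the letters written during the run, in increasing order. Two runs agree until they first write different letters. Hence $\operatorname{set}(u_r)$ determines the whole sequence of actions, lists and ranks.

Suppose $r\ne r'$ give the same set. Then $\pi_r=\pi_{r'}$ and $r\equiv r'\pmod{\pi_r}$. Since $0<|r-r'|\le2^m$, we get $\pi_r\le2^m$. Every write used a list longer than $D_t$. The number of letters of $u_r$ is therefore at most $m/\log D_t=m2^{-t}$.

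To recover $u$, sweep from right to left and write its original letters. On reaching position $i$, the positions to the left hold their new contents and those to the right hold their original contents. The forward run saw the same configuration outside position $i$. So the list is the same, and it contains the original letter. The product of the list sizes is at most
$$\pi_r\,D_t^{\,m2^{1-t}}\le2^m\cdot2^{2m}=2^{3m}.$$
One sweep therefore suffices, which proves the claim.

In round $T$ we have $D_T\ge q$, so every letter is erased.

**The Dichotomy.** Let $\mathcal W_k$ be the set of words reachable from the blank word in $k$ sweeps. These sets increase with $k$, because a sweep may keep every position. Assume that the words in $\mathcal W_{2T+1}$ give at most $2^m$ sets. We show that every word $u$ lies in $\mathcal W_T$, by induction on its number of letters.

The blank word does. Otherwise, erase a letter of $u$ at some position $i$. The result lies in $\mathcal W_T$ by induction. If $|\Lambda_i(u)|>2^m$, one more sweep would produce $2^m+1$ different sets, contrary to our assumption. Thus $|\Lambda_i(u)|\le2^m$, and $u\in\mathcal W_{T+1}$.

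Now apply rounds $1,\dots,T$, starting from $u$. The word entering round $t$ lies in $\mathcal W_{T+t}$, so all outcomes of that round lie in $\mathcal W_{2T+1}$. Our assumption excludes the first alternative of the claim. We can therefore pass to a word as in the second alternative, which meets the size condition for the next round. Round $T$ ends at the blank word. Reversing the $T$ rounds shows that $u\in\mathcal W_T$.

Every member of $\mathcal F$ of size at most $m$ is thus output. A member of size $m+1$ would have $2^{m+1}-1>2^m$ proper subsets, all of them output. So $\mathcal F$ has no member larger than $m$, and all of $\mathcal F$ is output. ∎

### B.5 Proofs of Theorem 1 and Its Corollaries

**Proof of Theorem 1.** Split $g$ into $L$ blocks, each describing $2T+1$ sweeps. Start from the empty context. Given the current context $p$, process the next block as follows.

1. With two queries per switching function of the next layer, find those that vanish identically on $R_p$. Give them the sign $0$.
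2. Let $\mathcal F_p$ be the admissible family of the remaining functions on $R_p$. It contains the empty set. Run the block's sweeps to obtain $A\in\mathcal F_p$.
3. Give the remaining functions the signs $\phi(A)$.

By Lemma 2, the members of $\mathcal F_p$ correspond bijectively to the children of $p$. This procedure is a query decoder with running time $\operatorname{poly}(S,m)$. Lemma 1 gives the formulation, property 1, and the construction time.

Suppose some region is never output. Take its shortest prefix that is never produced. The parent $p$ of that prefix is produced by some choice of the earlier blocks. Fix that choice and vary the next block. A member of $\mathcal F_p$ is missed, so by Lemma 3 more than $2^m$ members are obtained. They give distinct children of $p$, which the later blocks extend to distinct regions. This proves property 2.

If $K\le2^m$, the second alternative is impossible. Finally, $\lceil\log K\rceil\le S$, which gives the stated size. ∎

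**Proof of Corollary 1.** The output wires of $\mathcal M_m$ encode $p(g)$ as a bit string. For $m\ge4$, a *trial* requires $m-2$ independent, uniformly random affine functions over $\mathbb F_2$ to vanish on this string, and tests feasibility. The parities are computed by Boolean gates, so no spins are added. The regions occurring in $\mathcal M_m$ survive with probability $2^{2-m}$ each, pairwise independently.

If $\mathcal M_m$ is not exact, the expected number $\mu$ of survivors exceeds $4$. By Chebyshev's inequality, the trial is infeasible with probability at most $1/\mu<1/4$. If $K\le2^{m-4}$, Markov's inequality shows that the trial is feasible with probability at most $1/4$.

For $m=4,5,\dots,S+4$, run $O(\log(S/\zeta))$ trials, and stop when a majority are infeasible. A Chernoff bound and a union bound give the following with probability at least $1-\zeta$. The procedure does not stop at an inexact formulation, and it stops by $m=\lceil\log K\rceil+4$. ∎

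**Proof of Corollary 2.** On a context of positive depth, every switching function of the next layer is constant. Such a context has exactly one child, which step 1 and the choice $A=\varnothing$ produce. Only the first block of spins is needed. ∎

## Appendix C. Proofs for the Lower Bounds

### C.1 A Downward-Closed Family Holding $J$ Solutions

For $t=1,\dots,J$, put
$$k_t=2^{J+t},\qquad w_t=m/k_t=2^{2J-t}.$$
Let $E_t$ be the field with $2^{w_t}$ elements. Since $w_t\ge2^J\ge\log N$, we may identify $[N]$ with distinct elements of each $E_t$. Read the solution of the $t$-th puzzle as the coefficient vector of a polynomial $f_t$ over $E_t$ of degree less than $k_t$.

A *letter* is a tuple $(i,c_1,\dots,c_J)$ with *position* $i\in[N]$ and $c_t\in E_t$. Let $V$ be the set of letters. Since $N/2\le\sum_tw_t<N$, we have $2^{N/2}\le|V|\le N2^N$.

Let $\mathcal F$ consist of the sets $A\subseteq V$ such that

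- the letters of $A$ have distinct positions;
- whenever $k_t\le|A|$, every letter of $A$ satisfies $c_t=f_t(i)$.

This family is downward-closed. Since $k_J=N$, it has exactly one member $A^*$ of size $N$, and interpolation recovers every $f_t$ from $A^*$.

For a fixed set of $a\ge1$ positions, each letter has $\sum_{t:k_t>a}w_t<2m/a$ free bits. Thus $|\mathcal F|\le2^{N+2m}\le2^{3m}$. Taking $a=k_1/2$ and varying the coordinates $c_1$ shows that $|\mathcal F|\ge2^{m/2}$.

### C.2 Realization by a Polytope

**A Monotone Circuit.** Non-membership in $\mathcal F$ is the disjunction of two kinds of events.

- Two letters with the same position are present.
- For some $t$ and some set $I$ of $k_t$ positions, all positions in $I$ are occupied, and the polynomial interpolating their coordinates $c_t$ fails the $t$-th puzzle.

This description is correct because each puzzle has a unique solution.

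For each $(t,I)$, take a circuit for the interpolation and the puzzle test, and push its negations to the inputs. Replace the literal "this bit at position $i$ equals $\beta$" by the OR of all letters at position $i$ having that bit value. The resulting monotone circuit is correct whenever each position of $I$ holds exactly one letter. Take its AND with the condition that all positions in $I$ are occupied. Multiple occupancy is already covered by the first kind of event.

There are at most $J2^N$ pairs $(t,I)$. We therefore obtain, in time $2^{O(N)}$ and without knowing the solutions, a monotone circuit for non-membership with $G=2^{O(N)}$ gates of fan-in two. Pad it so that $G$ depends only on $J$.

**The Polytope.** Introduce a coordinate $x_\nu\in[0,1]$ for each input letter and each gate. For a gate $\nu$ with inputs $\nu'$ and $\nu''$, impose
$$x_\nu\le x_{\nu'}+x_{\nu''}\ \ \text{(AND)},\qquad x_\nu\le x_{\nu'},\ \ x_\nu\le x_{\nu''}\ \ \text{(OR)}.$$
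Require the output coordinate to be at least $1/2$. Call this polytope $X$, and put $\eta=2^{-G-2}$. It has two properties.

**(X1)** *For every $x\in X$, the set $\{v\in V:x_v\le\eta\}$ belongs to $\mathcal F$.*

Evaluate the circuit on this set. By induction, a true node of depth $d$ has coordinate at most $2^d\eta\le1/4$. So the output is false.

**(X2)** *Let $A\in\mathcal F$. Any values $x_v\in(0,\eta]$ on $A$, together with $x_v=3/4$ on $V\setminus A$, extend to an interior point of $X$.*

Evaluate the circuit on $A$ and process the gates in topological order. Give the false gates strictly decreasing values in $(1/2,3/4)$. Give each true gate half the minimum of its two input values. Every inequality then holds strictly. In particular, $X$ is full-dimensional.

### C.3 Proof of Lemma 4

Divide the puzzles into $L$ groups of $J$. Construct $\mathcal F_l$, $A^*_l$ and $X_l$ for each group, and put $\mathcal X=X_1\times\dots\times X_L$. Layer $l$ has a *letter neuron* for each $v\in V$, defined by
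$$z^l_v=1-\frac{x^l_v}{\eta}-\rho_{l-1},\qquad \rho_0=0,\qquad \rho_l=N-\sum_{v\in V}a^l_v.$$
Additional ReLU neurons copy the nonnegative inputs $x^r_v$ forward to layer $r$. Thus $|V|\le q\le L|V|$, which gives $\log\log q=2J+O(1)$. Also $S=2^{O(N)}$.

**The Realized Signs.** Put $A_l=\{v:z^l_v\ge0\}$. If $\rho_{l-1}\ge0$, then $z^l_v\le1$ for all $v$, and (X1) and downward closure give $A_l\in\mathcal F_l$. Hence $|A_l|\le N$ and $\rho_l\ge0$. By induction, these statements hold in every layer throughout $\mathcal X$.

Call layer $l$ *full* if $N$ letter neurons are strictly positive. In that case $A_l=A_l^*$. If layer $l$ is not full, then $\rho_l\ge1$. All letter neurons of the next layer are then nonpositive, and they are negative on $\operatorname{int}\mathcal X$.

We claim that a sign vector occurs in $\operatorname{int}\mathcal X$ exactly when
$$
\text{copy neurons have sign }+,\qquad A_l\in\mathcal F_l\text{ for all }l,\qquad A_{l+1}=\varnothing\text{ unless layer }l\text{ is full}.
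\tag{2}
$$
Necessity was just shown. For sufficiency, let $r$ be the first layer that is not full, or $L+1$ if there is none.

For $l<r$, put $x^l_v=\epsilon$ on $A^*_l$. Then $\rho_l=N(\epsilon/\eta+\rho_{l-1})$, and all these values are below $1/2$ for small $\epsilon>0$. In layer $r$, if it exists, put $x^r_v=\eta(1-\rho_{r-1})$ for a required zero sign, and half that value for a required plus sign. Put every other letter coordinate equal to $3/4$. By (X2), these values extend to an interior point with the required signs.

**Property 1.** No region has a zero sign, since $z^l_v$ depends nontrivially on its own coordinate $x^l_v$. Apart from the region in which all layers are full, a region is determined by its first non-full layer $r$ and the set $A_r$. Every member of $\mathcal F_1$ occurs in some region. Hence
$$2^{m/2}\le K\le L2^{3m}+1\le2^{4m}.$$

**Property 2.** The construction above with $r=L+1$ gives $\rho_L<1/2$. Conversely, $\rho_L<1$ forces layer $L$ to be full, and therefore every earlier layer too. The positive letter neurons then give $A^*_1,\dots,A^*_L$, from which interpolation recovers all solutions. The distinguished region is the one in which all layers are full.

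**Property 3.** Complete a query by giving unspecified letter neurons the sign $-$ and unspecified copy neurons the sign $+$. By (2) and downward closure, this does not change its answer. The only conditions in (2) that involve the puzzles are the memberships $A_l\in\mathcal F_l$.

To test one, first check that the positions are distinct. For each $t$ with $k_t\le|A_l|$, interpolate through $k_t$ of the letters and check that the others agree. Then test whether the interpolant is the solution of the $t$-th puzzle in group $l$. This uses at most one test per puzzle. ∎

### C.4 Proof of Theorem 2

**Part 1.** Use equality-test puzzles, and let their solutions range over all $2^{LJm}$ possibilities. Fix a code $g$, and answer the decoder's queries as in property 3. For each puzzle, record the index of the first query in which its test succeeds, or $0$ if no test succeeds.

This record determines the entire run, by induction on the queries. A test before the recorded index fails, as do all tests when the index is $0$. The test at the recorded index succeeds and reveals the solution, which determines all later tests of that puzzle.

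A fixed code therefore produces at most $(Q+1)^{LJ}$ different outputs across all instances. The distinguished regions have $2^{LJm}$ different sign vectors, and each must be produced by some code. Hence
$$2^b(Q+1)^{LJ}\ge2^{LJm}.$$
For $Q=\operatorname{poly}(S)$, we have $\log(Q+1)=O(N)=o(m)$. Thus $b\ge(1-o(1))LJm=\Omega(L\log K\log\log q)$.

**Part 2.** Build the instance of Lemma 4 and run the assumed algorithm with the bound $K\le2^{4m}$. Choose the spins uniformly at random, and minimize $\rho_L$ over the resulting linear program. If its value is below $1$, recover the solutions using property 2.

Since the formulation is exact, at least one spin assignment gives a value below $1$. The success probability is therefore at least $2^{-b}$. The instance has encoding length $2^{O(N)}$, so the total running time is $2^{O(N)}=2^{O(m^{2/3})}$. ∎
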